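\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{maintheorem}{Theorem}
\newtheorem{corollary}[subsubsection]{Corollary}
\newtheorem{lemma}[subsubsection]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[subsubsection]{Example}
\newtheorem{remark}[subsubsection]{Remark}

\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\SMG}{\mathrm{SMG}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ext}{{\textstyle\bigwedge}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ch}{ch}

\title{$\sigma$-cumulants of quasirandom matrix groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $\sigma$-moment generating function of a compact matrix group is a symmetric power series that records its eigenvalue statistics.
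For the orthogonal, symplectic and classical Weyl groups, its large rank limit is known to be the plethystic exponential of a Schur positive series.
We give a general reason for this.
If every nontrivial irreducible representation of a compact group has dimension at least $D$, then in any representation the fundamental invariants satisfy no relation of degree at most $1+\log_2 D$, and the plethystic logarithm is Schur positive in those degrees.
The order $\log D$ cannot be improved in general.
For $\SU(n)$, both properties hold in every representation through degree $n+1$, and both can fail in degree $n+2$.
Finally, for a sequence of compact matrix groups whose traces have bounded absolute moments, every limit of the $\sigma$-moment generating functions is an average of plethystic exponentials over a compact group, built from the tensor constituents of bounded dimension.
\end{abstract}

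\maketitle
\tableofcontents

\section{Introduction}

Let $V$ be a finite dimensional complex representation of a compact group $G$, and let $X_V$ be the multiset of eigenvalues on $V$ of a Haar random element.
The $\Lambda$-distribution of $X_V$, defined by Howe \cite{Howe}, lists the expected values of all symmetric functions of these eigenvalues.
It is equivalent to the \emph{$\sigma$-moment generating function}
\begin{equation}\label{eq.smg}
\SMG_V=\mathbb{E}[\Exp_\sigma(X_Vh_1)]=\int_G\prod_{i\geq1}\frac{1}{\det(1-t_ig\,|\,V)}\,dg,
\end{equation}
where $\Exp_\sigma$ is the plethystic exponential.
Bertucci et al.\ \cite{Poly} compute this series for several families of finite groups, and ask which sequences of groups give it a simple limit.

\begin{example}\label{example.known}
By \cite[Theorem~A]{Howe} and \cite[\S3.2]{Poly}, the large rank limits for the orthogonal groups, the symplectic groups, the symmetric groups, and the Weyl groups of types $B$ and $D$ are respectively
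\[
\Exp_\sigma(h_2),\quad \Exp_\sigma(e_2),\quad \Exp_\sigma(h_1+h_2+\cdots),\quad \Exp_\sigma(h_2+h_4+\cdots).
\]
\end{example}

Every series with constant term $1$ is a plethystic exponential, so the information in these formulas lies in the exponents.
Each exponent is Schur positive.
This is not automatic: it already fails if the permutation matrices are multiplied by their signs (Example~\ref{example.sign}).
We call the homogeneous parts of $\Log_\sigma\SMG_V$ the \emph{$\sigma$-cumulants} of $V$, and we ask:
\begin{quote}
What property of a group makes its $\sigma$-cumulants Schur positive, and up to what degree?
\end{quote}
If positivity is required in all representations, the answer is quasirandomness in the sense of Gowers \cite{Gowers}, that is, the absence of nontrivial representations of small dimension.
The mechanism is that quasirandomness forbids relations of low degree among the fundamental invariants.
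The closest earlier work is the following.
\begin{itemize}
\item The formulas of Example~\ref{example.known}, and the cumulant formulas for traces on easy groups in \cite{BCS}, rest on explicit spanning sets for the invariants of particular representations. We assume no description of the invariants.
\item Derksen \cite{Derksen} bounds the degrees of relations among invariants from above. We need bounds from below, and we know of no earlier ones that hold for all representations and grow with the group.
\item Erman, Sam and Snowden \cite{ESS} show that certain limits of polynomial rings are again polynomial rings, and Danelon and Snowden \cite{DS} show that the automorphism groups of universal homogeneous tensor spaces have polynomial rings of invariants. The first of these results suggested the qualitative form of Theorem~\ref{thm.free}. Our proofs use neither.
\end{itemize}

\subsection{Contributions}
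Write $D$ for the least dimension of a nontrivial irreducible representation of $G$.
\begin{enumerate}
\item Theorem~\ref{thm.free} shows that, in every representation, the fundamental invariants have no relations and the $\sigma$-cumulants are Schur positive through degree $1+\log_2D$.
Only the irreducible representations that occur, together with their duals, in low tensor powers of $V$ need to be large.
In this form the theorem covers Example~\ref{example.known}, and its statement about relations has a converse.
\item Theorem~\ref{thm.sharp} concerns the true range.
In some representation the first relation has degree at most $2D+2$, and both the logarithmic and the linear order occur.
For $\mathrm{SL}_2(\mathbb{F}_p)$, positivity fails in some representation by degree $3\log_2D+O(1)$.
For $\SU(n)$, the least degree of a relation, and of a failure of positivity, over all representations is exactly $n+2$.
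\item Theorem~\ref{thm.limits} treats sequences that need not be quasirandom, assuming that the absolute moments of the trace are bounded.
The constituents of bounded dimension in the tensor powers then form an asymptotically free algebra, and every limit is an average of plethystic exponentials.
\end{enumerate}

\subsection{Organization}
Section~\ref{s.prelim} relates $\sigma$-cumulants to generators and relations.
Section~\ref{s.fixed} treats a single group and contains Theorems~\ref{thm.free} and \ref{thm.sharp}.
Section~\ref{s.limits} treats sequences and contains Theorem~\ref{thm.limits}.

\section{Preliminaries}\label{s.prelim}

\subsection{Conventions}
Representations are continuous, complex and finite dimensional, and carry an invariant inner product.
We write $[k]=\{1,\ldots,k\}$ and $\Sigma_k$ for its permutation group.
For set partitions, $\rho\leq\pi$ means that $\rho$ refines $\pi$, and $|\pi|$ is the number of blocks of $\pi$.

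\subsection{Symmetric functions}
We follow \cite{Macdonald}. Thus $h_i,e_i,p_i,s_\lambda$ are the usual symmetric functions, $\circ$ is plethysm, and $\ch$ is the Frobenius characteristic.
For $F$ without constant term,
\[
\Exp_\sigma(F)=\sum_{j\geq0}h_j\circ F=\exp\Bigl(\sum_{j\geq1}\frac{p_j\circ F}{j}\Bigr),
\]
and $\Log_\sigma$ is the inverse of $\Exp_\sigma$.

\subsection{$\sigma$-cumulants}\label{ss.cumulants}
Let $\kappa^\sigma_k(V)$ be the degree $k$ part of $\Log_\sigma\SMG_V$.
The specialization $p_1\mapsto t$, $p_j\mapsto0$ for $j\geq2$, sends $\SMG_V$ to $\mathbb{E}[e^{t\Tr(g)}]$ and turns $\Exp_\sigma$ into $\exp$.
It therefore sends $\kappa_k^\sigma(V)$ to $\kappa_kt^k/k!$, where $\kappa_k$ is the classical $k$th cumulant of the trace.
It also sends each $s_\lambda$ to a positive multiple of $t^{|\lambda|}$.
So if $\kappa^\sigma_k(V)$ is Schur positive, then $\kappa_k\geq0$, with equality only when $\kappa^\sigma_k(V)=0$.

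\subsection{Primitive tensors}\label{ss.primitive}
A \emph{multiplicative family} is a choice of subrepresentations $B_S\subseteq V^{\otimes S}$, for finite sets $S$ (possibly only those up to a given size), that is compatible with bijections and satisfies $B_\emptyset=\C$ and $B_S\otimes B_T\subseteq B_{S\sqcup T}$.
For $S\neq\emptyset$, its \emph{primitive part} $P_S$ is the orthogonal complement in $B_S$ of
\[
\sum_{\emptyset\neq R\subsetneq S}B_R\otimes B_{S\setminus R}.
\]
For a set partition $\pi$ of $S$, put $B_\pi=\bigotimes_{b\in\pi}B_b$ and $P_\pi=\bigotimes_{b\in\pi}P_b$. Then
\begin{equation}\label{eq.primitive}
B_\pi=P_\pi\oplus\sum_{\rho<\pi}B_\rho,\qquad\text{and hence}\qquad B_S=\sum_\pi P_\pi.
\end{equation}
The family is \emph{free through degree $k$} if the last sum is direct whenever $|S|\leq k$.
We abbreviate $B_{[k]}$ and $P_{[k]}$ to $B_k$ and $P_k$.

\begin{lemma}\label{lemma.first-block}
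Suppose that $B$ is free through degree $k-1$.
If the $2^{k-1}$ subspaces $P_S\otimes B_{[k]\setminus S}$, for $1\in S\subseteq[k]$, are linearly independent, then $B$ is free through degree $k$.
\end{lemma}
\begin{proof}
By hypothesis, $P_S\otimes B_{[k]\setminus S}$ is the direct sum of those $P_\pi$ for which $S$ is the block of $\pi$ containing $1$.
\end{proof}

The main example is the family of invariants $A_S=(V^{\otimes S})^G$.
From now on $P$ denotes the primitive part of this family, and $\Rel_k$ denotes the kernel of $\bigoplus_\pi P_\pi\to A_k$.

\begin{lemma}\label{lemma.dictionary}\hfill
\begin{enumerate}
\item $A$ is free through degree $k$ if and only if, for every $m$, a minimal set of homogeneous generators of $\Sym(V^{\oplus m})^G$ satisfies no relation of degree at most $k$. Here degrees are measured in $\Sym(V^{\oplus m})$.
\item If $A$ is free through degree $k-1$, then $\kappa_k^\sigma(V)=\ch P_k-\ch\Rel_k$.
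\item Freeness of $A$ through degree $k$ passes to subrepresentations of $V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply the functor $(M_j)_j\mapsto\bigoplus_j(M_j\otimes(\C^m)^{\otimes j})_{\Sigma_j}$ of \cite[I, Appendix~A]{Macdonald}.
It is exact, it is faithful in degrees at most $m$, and the character of its value is $\sum_j\ch M_j$ in $m$ variables.
It sends $A$ to $\Sym(V\otimes\C^m)^G$, whose character is \eqref{eq.smg}.
It sends $P$ to a complement of the square of the augmentation ideal inside that ideal, and it sends $\bigoplus_\pi P_\pi$ to the symmetric algebra on this complement.
This proves (1) and gives
\[
\SMG_V=\sum_{j\geq0}\ch A_j=\Exp_\sigma\Bigl(\sum_{j\geq1}\ch P_j\Bigr)-\sum_{j\geq1}\ch\Rel_j,
\]
which implies (2).
If $V'\subseteq V$ is a subrepresentation, then orthogonal projection onto $V'^{\otimes S}$ sends products of invariants to products of invariants.
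So $P_S(V')\subseteq P_S(V)$, which gives (3).
\end{proof}

\section{$\sigma$-cumulants of a compact group}\label{s.fixed}

We define the quantities to be compared in \S\ref{ss.thresholds} and state the results in \S\ref{ss.results}.
The proofs, in \S\ref{ss.proofs}, use two lemmas collected in \S\ref{ss.tools}.

\subsection{Thresholds}\label{ss.thresholds}
Let $r(V)$ be the least $k$ with $\Rel_k\neq0$, and let $c(V)$ be the least $k$ for which $\kappa^\sigma_k(V)$ is not Schur positive.
Here and below the minimum of the empty set is $\infty$.
By Lemma~\ref{lemma.dictionary}, $r(V)$ is the degree of the first relation among the fundamental invariants of any number of copies of $V$, and
\[
r(V)\leq c(V).
\]
Let $r(G)$ and $c(G)$ be the minima of $r(V)$ and $c(V)$ over all representations of $G$.

Let $D(G)$ be the least dimension of a nontrivial irreducible representation of $G$.
Let $D_k(V)$ be the least dimension of a nontrivial irreducible $U$ such that $U$ occurs in $V^{\otimes a}$ and $U^*$ occurs in $V^{\otimes b}$, for some $a,b$ with $a+b\leq k$.
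Thus $D_k(V)\geq D_{k+1}(V)\geq D(G)$.

\subsection{The main results}\label{ss.results}

\begin{maintheorem}[Freeness and positivity]\label{thm.free}
Let $V$ be a representation of a compact group $G$.
\begin{enumerate}
\item If $D_k(V)\geq2^{k-1}$, then $r(V)>k$. Consequently $\kappa^\sigma_j(V)=\ch P_j$ is Schur positive for every $j\leq k$.
\item If $D_k(V)=d<\infty$, then $r(V)\leq(d+1)k$.
\end{enumerate}
\end{maintheorem}

The two parts together immediately give the following criterion.

\begin{corollary}\label{cor.sequences}
Let $V_n$ be a representation of a compact group $G_n$ for each $n$.
Then $r(V_n)\to\infty$ if and only if $D_k(V_n)\to\infty$ for every $k$.
In this case, every coefficientwise limit of the $\SMG_{V_n}$ is $\Exp_\sigma$ of a Schur positive series.
\end{corollary}

\begin{example}\label{example.monomial}
The monomial group $\mu_m^n\rtimes\Sigma_n$, where $\mu_m$ is the group of $m$th roots of unity, has nontrivial linear characters. Nevertheless Corollary~\ref{cor.sequences} applies to its action on $V_n=\C^n$.
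Indeed, let $n\geq5$ and $a\leq n-2$, and let $U\subseteq V_n^{\otimes a}$ be nontrivial and irreducible.
A nontrivial weight of $\mu_m^n$ on $U$ involves at most $a$ coordinates, so it has at least $n$ conjugates.
If there is no such weight, then $U$ is a representation of $\Sigma_n$. It is not the sign representation, since every basis tensor is fixed by a transposition.
In both cases $\dim U\geq n-1$.
\end{example}

\begin{example}
For nonabelian finite simple groups, $D(G)\to\infty$ as $\#G\to\infty$ \cite[Theorem~4.7]{Gowers}.
So Corollary~\ref{cor.sequences} applies to arbitrary representations of such groups of growing order.
Theorem~\ref{thm.free} also has content for a single group.
The Monster has $D(G)=196883>2^{17}$, so none of its rings of invariants has a relation of degree at most $18$, and the first $18$ cumulants of each of its characters are nonnegative.
\end{example}

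\begin{maintheorem}[The size of the thresholds]\label{thm.sharp}
Let $G$ be a nontrivial compact group, and put $D=D(G)$.
\begin{enumerate}
\item We have $1+\log_2D<r(G)\leq2D+2$ and $r(G)\leq c(G)\leq12D^2$.
\item If $G$ is finite and $\#G>128$, then $c(G)<3+\log_2\#G$.
In particular, for $G=\mathrm{SL}_2(\mathbb{F}_p)$ with $p\geq7$ prime,
\[
1+\log_2D<r(G)\leq c(G)<3+3\log_2(2D+1).
\]
\item For $n\geq2$ we have $r(\SU(n))=c(\SU(n))=n+2$.
\end{enumerate}
\end{maintheorem}

\begin{remark}
By part (1), the conditions $D(G_n)\to\infty$, $r(G_n)\to\infty$ and $c(G_n)\to\infty$ on a sequence of groups are equivalent.
Since $D(\SU(n))=n$, parts (2) and (3) show that both bounds on $r(G)$ are optimal up to constant factors.
We do not determine the best constants, and we do not claim that the bound $12D^2$ has the right order.
In classical terms, part (3) says that the fundamental invariants of an arbitrary rational representation of $\mathrm{SL}_n(\C)$ satisfy no relation of degree less than $n+2$.
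\end{remark}

\subsection{Tools}\label{ss.tools}

The first lemma is a tensor form of the estimate for quasirandom groups in \cite{Gowers}.
It plays the role that the asymptotic orthogonality of partition tensors plays in \cite{BCS}.

\begin{lemma}\label{lemma.angle}
Let $S\neq T$ be subsets of $[k]$ containing $1$.
If $x\in P_S\otimes A_{[k]\setminus S}$ and $y\in P_T\otimes A_{[k]\setminus T}$, then
\[
|\langle x,y\rangle|\leq\frac{\|x\|\,\|y\|}{D_k(V)}.
\]
\end{lemma}
\begin{proof}
By symmetry, assume $S\not\subseteq T$.
Let $W_1,\ldots,W_4$ be the tensor powers of $V$ indexed by the sets
\begin{equation}\label{eq.four}
S\cap T,\qquad S\setminus T,\qquad [k]\setminus(S\cup T),\qquad T\setminus S.
\end{equation}
Then
\[
x\in(W_1\otimes W_2)^G\otimes(W_3\otimes W_4)^G,\qquad y\in(W_1\otimes W_4)^G\otimes(W_3\otimes W_2)^G.
\]
Decompose each $W_i$ orthogonally into irreducibles.
This splits $V^{\otimes k}$ into orthogonal $G^4$-stable pieces $U_1\otimes U_2\otimes U_3\otimes U_4$.
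The components $x',y'$ of $x,y$ in one piece inherit the displayed invariance.

Suppose that $x'$ and $y'$ are both nonzero.
By Schur's lemma there are unitary identifications $U_1=U_3=U$ and $U_2=U_4=U^*$, and for an orthonormal basis $v_1,\ldots,v_d$ of $U$ we have
\[
x'=\alpha\sum_{i,j}v_i\otimes v_i^*\otimes v_j\otimes v_j^*,\qquad y'=\beta\sum_{i,j}v_i\otimes v_j^*\otimes v_j\otimes v_i^*.
\]
Hence $|\langle x',y'\rangle|=|\alpha\beta|d=\|x'\|\,\|y'\|/d$.
The first two sets in \eqref{eq.four} are nonempty, so $P_S$ is orthogonal to $W_1^G\otimes W_2^G$.
Thus $U$ is nontrivial, and $d\geq D_k(V)$.
Now sum over the pieces and apply the Cauchy--Schwarz inequality.
\end{proof}

For $\SU(n)$ we use the following theorem of Snow (\cite[\S3.1]{Snow}; see also \cite[\S3]{GH}).
For $n\geq1$, the group $H^q(\Omega^p\otimes\mathcal{O}(n))$ on a complex Grassmannian vanishes unless some Young diagram with $p$ boxes has no hook of length $n$ and exactly $q$ hooks of length greater than $n$.

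\begin{lemma}\label{lemma.vanishing}
Let $Y$ be a product of Grassmannians, and let $\mathcal{L}$ be the external product of their bundles $\mathcal{O}(n)$, where $n\geq1$.
If $q>0$ and $p-q<n$, then $H^q(Y,\Omega^p_Y\otimes\mathcal{L})=0$.
\end{lemma}
\begin{proof}
Consider a nonzero cohomology group on one Grassmannian, and a diagram as in Snow's theorem.
The number of hooks of length at most $n$ is $p-q$, so $p\geq q$.
If $q>0$, choose a shortest hook among those of length greater than $n$.
It contains at least $n$ boxes besides its corner, and each of these has a strictly shorter hook.
Hence $p-q\geq n$.
The K\"unneth formula now gives the result for a product.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm.free} and \ref{thm.sharp}}\label{ss.proofs}

\subsubsection{Arbitrary compact groups}
\begin{proof}[Proof of Theorem~\ref{thm.free}-(1)]
The hypothesis for $k$ implies the hypothesis for $k-1$, so by induction $A$ is free through degree $k-1$.
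Suppose that $\sum_{S\ni1}x_S=0$ with $x_S\in P_S\otimes A_{[k]\setminus S}$, and choose $S$ with $\|x_S\|$ maximal.
By Lemma~\ref{lemma.angle},
\[
\|x_S\|^2\leq\sum_{T\neq S}|\langle x_S,x_T\rangle|\leq\frac{2^{k-1}-1}{D_k(V)}\,\|x_S\|^2.
\]
So $x_S=0$, and then every $x_T=0$.
Lemmas~\ref{lemma.first-block} and \ref{lemma.dictionary} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.free}-(2)]
Choose a nontrivial irreducible $U$ of dimension $d$, with $U\subseteq V^{\otimes R}$ and $U^*\subseteq V^{\otimes R'}$, where $|R|+|R'|\leq k$.
Let $f\in U\otimes U^*$ be the canonical invariant, and write $f=\sum_\pi f_\pi$ with $f_\pi\in P_\pi$.
Since $f\notin A_R\otimes A_{R'}$, some $\pi_0$ with $f_{\pi_0}\neq0$ has a block meeting both $R$ and $R'$.

Take disjoint copies $R_i,R_i'$ for $1\leq i\leq d+1$, and let $f^{ij}$ be the copy of $f$ on $R_i\sqcup R_j'$.
Since $\ext^{d+1}U^*=0$,
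\[
\sum_{w\in\Sigma_{d+1}}\mathrm{sgn}(w)\bigotimes_{i}f^{i,w(i)}=0.
\]
Expand each factor as $\sum_\pi f_\pi$.
The set partition made of one copy of $\pi_0$ on each $R_i\sqcup R_i'$ arises only from $w=1$, and its term is $f_{\pi_0}^{\otimes(d+1)}\neq0$.
So we have a nonzero element of $\Rel_{(d+1)(|R|+|R'|)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sharp}-(1)]
The lower bound on $r(G)$ follows from Theorem~\ref{thm.free}-(1).
Let $U$ be nontrivial and irreducible of dimension $D$, and put $V=U\oplus U^*$.
Then $D_2(V)=D$, so $r(V)\leq2D+2$.

The trace $Z$ on $V$ is real, and it satisfies $|Z|\leq2D$, $\kappa_1=0$ and $\kappa_2\geq2$.
Put $m=6D^2$.
If $\kappa_1,\ldots,\kappa_{2m}$ were all nonnegative, then keeping only the pairings in the moment--cumulant formula would give
\[
(4D^2)^m\geq\mathbb{E}[Z^{2m}]\geq(2m-1)!!\,2^m\geq m!\,2^m>(2m/e)^m>(4D^2)^m.
\]
So one of them is negative, and $c(V)\leq12D^2$ by \S\ref{ss.cumulants}.
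\end{proof}

\subsubsection{Finite groups}
\begin{proof}[Proof of Theorem~\ref{thm.sharp}-(2)]
The trace on the regular representation is $\#G$ times the indicator function $Z$ of the identity.
With $y=1/(\#G-1)$ we have $\mathbb{E}[e^{tZ}]=(1+ye^t)/(1+y)$, so the $k$th cumulant of $Z$ is
\[
\sum_{j\geq1}(-1)^{j-1}j^{k-1}y^j.
\]
Choose $k$ so that $u=2^{k-1}y$ lies in $[2,4)$. Then $9\leq k<3+\log_2\#G$.
From the second term on, the ratio of the absolute values of consecutive terms is at most
\[
(3/2)^{k-1}y<4(3/4)^8<1/2.
\]
The alternating sum is therefore less than $y(1-u+u/2)\leq0$, and $c(G)\leq k$.
For $\mathrm{SL}_2(\mathbb{F}_p)$, Frobenius's bound $D\geq(p-1)/2$ gives $\#G<p^3\leq(2D+1)^3$.
\end{proof}

\subsubsection{Special unitary groups}
Lemma~\ref{lemma.angle} gives only a logarithmic range here.
We will instead express freeness as the vanishing of certain cohomology groups on products of Grassmannians.

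\begin{proof}[Proof of Theorem~\ref{thm.sharp}-(3)]
Let $G=\SU(n)$ and $W=\C^n$.
Every irreducible representation occurs in a tensor power of $W$, and $\ext W$ contains $W$ and two trivial summands.
So every representation embeds in $V=(\ext W)^{\otimes m}=\ext(W\otimes\C^m)$ for large $m$.
By Lemma~\ref{lemma.dictionary}-(3) and \eqref{eq.primitive}, the bound $r(G)\geq n+2$ will follow if, for this $V$,
\begin{equation}\label{eq.count}
\dim A_k=\sum_\pi\dim P_\pi\qquad\text{for every }k\leq n+1.
\end{equation}
Fix such a $k$.

\smallskip
\emph{Step 1: invariants as sections.}
Put $E=E_1\oplus\cdots\oplus E_k$ with each $E_i=\C^m$, and put $E_b=\bigoplus_{i\in b}E_i$ for $b\subseteq[k]$.
As a representation of $G^k$, we have $V^{\otimes k}=\ext(W\otimes E)$.
The space $A_\pi$ is the fixed space of the subgroup of tuples that are constant on the blocks of $\pi$.

Let $Y$ be the variety of all subspaces $L\subseteq E$, which is a disjoint union of Grassmannians.
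Let $Y_\pi\subseteq Y$ consist of those $L$ with $L=\bigoplus_{b\in\pi}(L\cap E_b)$. Its components are products of Grassmannians.
The lines $\det(W\otimes L)\subseteq\ext(W\otimes E)$ form the line bundle $\mathcal{O}(-n)$ on $Y$. Let $\mathcal{L}$ be its dual.

The skew Cauchy formula gives $\ext(W\otimes E)^G=\bigoplus_a\mathbb{S}_{(n^a)}E$, where $\mathbb{S}$ denotes a Schur functor.
The lines $\det(W\otimes L)$ with $\dim L=a$ are fixed by $G$, so they span the irreducible $\mathrm{GL}(E)$-module $\mathbb{S}_{(n^a)}E$.
Applying this to each $E_b$ shows that the lines with $L\in Y_\pi$ span $A_\pi$.
By the Borel--Weil theorem, restricting linear forms to these lines gives an isomorphism $A_\pi^*\cong H^0(Y_\pi,\mathcal{L})$.

Let $\mathcal{I}_\pi\subseteq\mathcal{O}_{Y_\pi}$ be the ideal of functions that vanish on $Y_\rho$ for all $\rho<\pi$.
The sections of $\mathcal{I}_\pi\otimes\mathcal{L}$ are the linear forms on $A_\pi$ that kill $\sum_{\rho<\pi}A_\rho$.
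So \eqref{eq.primitive} gives
\begin{equation}\label{eq.sections}
\dim A_k=h^0(Y,\mathcal{L}),\qquad\dim P_\pi=h^0(Y_\pi,\mathcal{I}_\pi\otimes\mathcal{L}).
\end{equation}

\smallskip
\emph{Step 2: local coordinates.}
Choose a basis of $E$ that is a union of bases of the $E_i$.
For a subset $I$ of this basis, the graphs of linear maps from the span of $I$ to the span of its complement form an affine chart of $Y$, and these charts cover $Y$.
The coordinates on a chart are the matrix entries $x_e$.
If $x_e$ is the entry from a basis vector of $E_i$ to one of $E_j$, we regard $e$ as an edge from $i$ to $j$ on the vertex set $[k]$.

The torus $(\C^\times)^k$ acts by scaling the $E_i$, and $(z_1,\ldots,z_k)$ multiplies such an entry by $z_j/z_i$.
The variety $Y_\pi$ is the fixed locus of the tuples that are constant on the blocks of $\pi$.
In the chart, it is therefore the coordinate subspace on which $x_e=0$ for each edge $e$ joining two different blocks.

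For a monomial $x^a$, let $\pi(a)$ be the partition of $[k]$ into the connected components of the graph with edges $\{e:a_e>0\}$.
The monomials with $\pi(a)\leq\pi$ restrict to a basis of the functions on $Y_\pi$, and all other monomials restrict to zero.
Thus the monomials with $\pi(a)=\pi$ form a basis of $\mathcal{I}_\pi$ on the chart.

List the set partitions as $\pi_1,\pi_2,\ldots$, with each one after all of its proper refinements.
Let $\mathcal{J}_s\subseteq\mathcal{O}_Y$ be the ideal of $Y_{\pi_1}\cup\cdots\cup Y_{\pi_s}$.
On a chart it is spanned by the monomials with $\pi(a)\notin\{\pi_1,\ldots,\pi_s\}$.
So restriction to $Y_{\pi_s}$ identifies $\mathcal{J}_{s-1}/\mathcal{J}_s$ with $\mathcal{I}_{\pi_s}$.
Hence $\mathcal{O}_Y$ has a finite filtration whose quotients are the $\mathcal{I}_\pi$, each occurring once.
By \eqref{eq.sections}, the equality \eqref{eq.count} will follow from
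\begin{equation}\label{eq.h1}
H^1(Y_\pi,\mathcal{I}_\pi\otimes\mathcal{L})=0\qquad\text{for every }\pi.
\end{equation}

\smallskip
\emph{Step 3: a complex of differential forms.}
Fix $\pi$, and let $\mathfrak{t}$ be the quotient of $\C^k$ by the vectors that are constant on the blocks of $\pi$.
Its dimension is $\ell=k-|\pi|\leq n$.
Through the torus action, $\mathfrak{t}$ acts on $Y_\pi$ by vector fields.
Let $\iota_1,\ldots,\iota_\ell$ be the contractions with a basis $\xi_1,\ldots,\xi_\ell$ of $\mathfrak{t}$.
We form the Eagon--Northcott complex \cite{EN} of these vector fields,
\[
\mathcal{C}^{-j}=\Omega^{\ell+j}_{Y_\pi}\otimes\C[u_1,\ldots,u_\ell]_j\quad(j\geq0),\qquad\delta=\sum_s\iota_s\otimes\frac{\partial}{\partial u_s},
\]
where the subscript $j$ denotes the homogeneous polynomials of degree $j$.
The map $\epsilon=\iota_1\cdots\iota_\ell:\mathcal{C}^0\to\mathcal{O}_{Y_\pi}$ satisfies $\epsilon\delta=0$.
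Let $\mathcal{C}'\subseteq\mathcal{C}$ be defined in the same way from the coherent sheaves of forms whose pullbacks to all $Y_\rho$, $\rho<\pi$, vanish.
The complex $\mathcal{C}$ need not be exact. We claim, however, that there are maps of complexes
\begin{equation}\label{eq.retract}
\mathcal{C}'\hookrightarrow\mathcal{C}\xrightarrow{\ \epsilon\ }\mathcal{I}_\pi\qquad\text{whose composite is a quasi-isomorphism.}
\end{equation}

This can be checked on a chart. There
\[
\Omega^p_{Y_\pi}=\bigoplus_{\pi(a)\leq\pi}x^a\,\ext^pN_a,\qquad N_a=\mathrm{span}\{dx_e/x_e:a_e>0\},
\]
and $\mathcal{C}'$ consists of the summands with $\pi(a)=\pi$.
If $e$ goes from $i$ to $j$, then the contraction of $dx_e/x_e$ with the class of $z\in\C^k$ is the constant $z_j-z_i$.
So the contractions preserve each summand $x^a\ext N_a$, and they act on it through a linear map $\mathfrak{t}\to N_a^*$.
In particular, $\mathcal{C}'$ is a subcomplex.
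The map $\mathfrak{t}\to N_a^*$ is injective exactly when $\pi(a)=\pi$.
Hence $\epsilon$ kills all the other summands, and it takes values in $\mathcal{I}_\pi$.

Now suppose that $\pi(a)=\pi$.
Split $N_a\cong\mathfrak{t}^*\oplus N'$, where $N'$ is the annihilator of $\mathfrak{t}$.
The part of $\mathcal{C}'$ indexed by $a$ is then $\bigoplus_{w\geq0}\mathcal{K}_w\otimes\ext^wN'$, where
\[
\mathcal{K}_w^{-j}=\ext^{\ell+j-w}\mathfrak{t}^*\otimes\C[u]_j\cong\ext^{w-j}\mathfrak{t}\otimes\C[u]_j.
\]
The isomorphism comes from contraction with a volume form, and it turns $\iota_s$ into exterior multiplication by $\xi_s$.
Writing $du_s$ for $\xi_s$, we recognize $\mathcal{K}_w$ as the part of total degree $w$ in the de Rham complex of $\C[u]$.
For $w>0$ it is exact, by the Poincar\'e lemma.
For $w=0$ it is the line $\ext^\ell\mathfrak{t}^*$, which $\epsilon$ maps isomorphically onto $\C x^a$.
This proves \eqref{eq.retract}.

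It follows that $H^1(\mathcal{I}_\pi\otimes\mathcal{L})$ is a quotient of the hypercohomology group $\mathbb{H}^1(\mathcal{C}\otimes\mathcal{L})$.
Since $\mathcal{C}$ is bounded, the latter group vanishes provided that
\[
H^{1+j}(Y_\pi,\Omega_{Y_\pi}^{\ell+j}\otimes\mathcal{L})=0\qquad\text{for all }j\geq0.
\]
This holds by Lemma~\ref{lemma.vanishing}, because $(\ell+j)-(1+j)=\ell-1<n$.
We have proved \eqref{eq.h1}, and hence $r(G)\geq n+2$.

\smallskip
\emph{Step 4: failure in degree $n+2$.}
Take $V=W\oplus W^*$.
By the first fundamental theorem \cite[Chapter~II]{Weyl}, its vector invariants are generated by the pairings, of degree $2$, and the determinants, of degree $n$.
So $P_{n+2}=0$.
The pairing and the determinant are primitive, since $W^{\otimes j}$ and its dual have no nonzero invariants for $0<j<n$.
The identity
\[
\sum_{j=0}^n(-1)^j\,\phi(v_j)\det(v_0,\ldots,\widehat{v_j},\ldots,v_n)=0\qquad(\phi\in W^*,\ v_j\in W)
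\]
therefore has nonzero terms in $n+1$ distinct spaces $P_\pi$, so $\Rel_{n+2}\neq0$.
By Lemma~\ref{lemma.dictionary}-(2), $\kappa^\sigma_{n+2}(V)=-\ch\Rel_{n+2}$.
Thus $r(G)\leq c(G)\leq n+2$.
\end{proof}

\section{Limits of $\Lambda$-distributions}\label{s.limits}

We now allow nontrivial representations of bounded dimension to persist in the tensor powers.
The invariants then need not be asymptotically free.
We show that freeness is restored when the invariants are enlarged to include all constituents of bounded dimension.
The construction is analogous to that of the Kronecker factor in ergodic theory.

\subsection{Small constituents}\label{ss.small}
For each $n$, let $V_n$ be a representation of a compact group $G_n$, and assume that
\begin{equation}\label{eq.bounded}
\sup_n\int_{G_n}|\Tr(g\,|\,V_n)|^{2k}\,dg<\infty\qquad\text{for every }k.
\end{equation}
This holds whenever the $\Lambda$-distributions of $V_n\oplus V_n^*$ converge.
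If the $V_n$ are self-dual, it holds whenever their own $\Lambda$-distributions converge.

The integral in \eqref{eq.bounded} bounds the number of irreducible constituents of $V_n^{\otimes k}$, counted with multiplicity.
By a diagonal argument we pass to a subsequence with the following property: for each $k$, this number is eventually constant, and for each $i$ the $i$th smallest dimension of a constituent either is eventually constant or tends to infinity.
We call the constituents of the first kind \emph{small}.

For $n$ large in terms of $|S|$, write $V_n^{\otimes S}=B_{n,S}\oplus L_{n,S}$, where $B_{n,S}$ is the sum of the small constituents and $L_{n,S}$ is the sum of the others.
Both are sums of isotypic components.
Any sequence of subrepresentations of $V_n^{\otimes S}$ of bounded dimension eventually lies in $B_{n,S}$.
So, up to any given degree, $B_n$ is a multiplicative family for large $n$.
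Let $M_{n,S}$ be its primitive part.
For a partition $\lambda$ of $k\geq1$, let $M_{n,\lambda}$ be the multiplicity space in $M_{n,k}$ of the irreducible representation of $\Sigma_k$ indexed by $\lambda$.
It is a representation of $G_n$ of bounded dimension.

\subsection{The shape of a limit}

\begin{maintheorem}\label{thm.limits}
Assume \eqref{eq.bounded}, and pass to a subsequence as in \S\ref{ss.small}.
\begin{enumerate}
\item For every $k$, the family $B_n$ is free through degree $k$ for all large $n$.
\item There are a compact group $K$ and representations $M_\lambda$ of $K$, with trivial common kernel, such that the following holds along a further subsequence.
In suitable bases, the matrices of a Haar random element of $G_n$ on the $M_{n,\lambda}$ converge jointly in distribution to those of a Haar random element of $K$ on the $M_\lambda$, and
\begin{align*}
\lim_{n\to\infty}\SMG_{V_n}&=\mathbb{E}\Bigl[\Exp_\sigma\Bigl(\sum_\lambda X_{M_\lambda}s_\lambda\Bigr)\Bigr]\\
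&=\int_K\exp\Bigl(\sum_{j\geq1}\sum_\lambda\Tr(x^j\,|\,M_\lambda)\,\frac{p_j\circ s_\lambda}{j}\Bigr)dx.
\end{align*}
\item The group $K$ is trivial if and only if, for every $k$, all small constituents of $V_n^{\otimes k}$ are trivial for large $n$ in this subsequence.
\end{enumerate}
\end{maintheorem}

\begin{proof}
We prove (1) by induction on $k$, omitting $n$ from the notation.
Let $S,T\subseteq[k]$ contain $1$, with $S\not\subseteq T$, and put $R=S\cap T$ and $R'=S\setminus T$.
The projection of $M_S$ to $B_R\otimes B_{R'}$ vanishes by primitivity.
Its projection to $B_R\otimes L_{R'}$ corresponds to an equivariant map $M_S\otimes B_R^*\to L_{R'}$.
The source of this map has bounded dimension, so the map vanishes for large $n$.
Therefore $M_S\subseteq L_R\otimes V^{\otimes R'}$.

Regard each $f\in M_S$ as a linear map $(V^{\otimes R'})^*\to L_R$, and put $\theta=\sum_ff\!f^*$, where $f$ runs over an orthonormal basis of $M_S$.
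The operator $\theta$ is positive semidefinite and has trace $\dim M_S$.
It does not depend on the basis, so it commutes with $G$.
Its eigenspaces are thus subrepresentations of $L_R$, and the least possible dimension of a nonzero one tends to infinity.
Hence $\|\theta\|_{\mathrm{op}}\to0$.
It follows that $\|f\|_{\mathrm{op}}\to0$, uniformly over unit vectors $f\in M_S$.

Take unit vectors $f\in M_S$, $v\in B_{[k]\setminus S}$, $f'\in M_T$ and $v'\in B_{[k]\setminus T}$.
Grouping the tensor factors according to \eqref{eq.four} gives
\[
\langle f\otimes v,f'\otimes v'\rangle=\sum_{i_1,\ldots,i_4}f_{i_1i_2}\,\overline{v'_{i_2i_3}}\,v_{i_3i_4}\,\overline{f'_{i_4i_1}}.
\]
This is the trace of a product of four matrices of Hilbert--Schmidt norm $1$.
Its absolute value is at most $\|f\|_{\mathrm{op}}$, so it tends to $0$.
Choose an orthonormal basis of product vectors in each space $M_S\otimes B_{[k]\setminus S}$ with $1\in S$.
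The Gram matrix of the union of these bases has bounded size, its diagonal entries are $1$, and its other entries tend to $0$.
So the spaces are linearly independent for large $n$, and Lemma~\ref{lemma.first-block} gives (1).

For (2), pass to a subsequence on which each $\dim M_{n,\lambda}$ is eventually equal to a constant $m_\lambda$.
Choosing orthonormal bases gives homomorphisms
\[
\phi_n:G_n\to\mathcal{U}=\prod_\lambda\mathrm{U}(m_\lambda),
\]
where the $\lambda$-component is taken to be trivial until $M_{n,\lambda}$ is defined and has dimension $m_\lambda$.
The group $\mathcal{U}$ is compact and metrizable.
Along a further subsequence, the groups $\phi_n(G_n)$ converge in the Hausdorff metric to a closed subgroup $K$, and their Haar measures $\nu_n$ converge weakly to a probability measure $\nu$ supported on $K$.
If $x_n\in\phi_n(G_n)$ tends to $x$, then $F(x_n\,\cdot\,)\to F(x\,\cdot\,)$ uniformly for every continuous function $F$ on $\mathcal{U}$.
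So $\nu$ is $K$-invariant, and it is the Haar measure of $K$.
Let $M_\lambda=\C^{m_\lambda}$.

Let $\Phi(x)$ be the integrand in (2), which is defined for all $x\in\mathcal{U}$.
It is the character of $\Sym\bigl(\bigoplus_\lambda M_\lambda\otimes\mathbb{S}_\lambda\bigr)$, and each of its coefficients is continuous in $x$.
Apply the functor from the proof of Lemma~\ref{lemma.dictionary} to the $G_n$-equivariant decompositions $B_{n,j}=\bigoplus_\pi M_{n,\pi}$ given by (1), and then take invariants.
Since $B_{n,j}^{G_n}=(V_n^{\otimes j})^{G_n}$, we find that $\SMG_{V_n}$ agrees with $\int\Phi\,d\nu_n$ through any fixed degree once $n$ is large.
Letting $n\to\infty$ proves (2).

If $K$ is trivial, then the integers $\dim M_{n,\lambda}^{G_n}=\int\Tr(x\,|\,M_\lambda)\,d\nu_n$ tend to $m_\lambda$.
So $G_n$ eventually acts trivially on each $M_{n,\lambda}$, and hence on each $B_{n,k}$.
Conversely, if $G_n$ eventually acts trivially on each $B_{n,k}$, then each component of $\phi_n$ is eventually trivial, and so is $K$.
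\end{proof}

\subsection{Examples}

\begin{example}\label{example.sign}
Let $\Sigma_n$ act on $V_n=\mathrm{sgn}\otimes\C^n$.
By Example~\ref{example.monomial}, the small part of $V_n^{\otimes k}$ is $\mathrm{sgn}^k\otimes((\C^n)^{\otimes k})^{\Sigma_n}$.
By Example~\ref{example.known}, it follows that $K=\{\pm1\}$, that $M_{(k)}$ is the $k$th power of its nontrivial character, and that all other $M_\lambda$ vanish.
The limit is the even degree part of $\Exp_\sigma(h_1+h_2+\cdots)$.
The limiting moments of the trace in degrees $2,4,6$ are the Bell numbers $2,15,203$, so the corresponding cumulants are $2,3,-7$.
Thus a single small constituent can destroy positivity.
\end{example}

\begin{example}
For the dihedral groups acting on the plane, every constituent is small.
Here $K=\mathrm{O}(2)$, $M_{(1)}=\C^2$, and all other $M_\lambda$ vanish.
The limit is therefore the $\sigma$-moment generating function of $\mathrm{O}(2)$.
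This agrees with the exact dihedral formula of \cite[\S3.2]{Poly}.
It corrects the limit $\frac12(1+\Exp_\sigma(p_2))$ recorded there, which omits the rotation invariants of positive degree.
\end{example}

\begin{example}
Positivity allows the trace alone to control the whole $\Lambda$-distribution.
Suppose that $D_k(V_n)\to\infty$ for every $k$, that $\SMG_{V_n}$ converges, and that the moments of the trace converge to those of a real Gaussian.
By Corollary~\ref{cor.sequences} and \S\ref{ss.cumulants}, the limiting $\sigma$-cumulants vanish in all degrees above $2$.
So, for some integers $\alpha,\beta,\gamma\geq0$, the limit is
\[
\Exp_\sigma(\alpha h_1+\beta h_2+\gamma e_2)=\Exp_\sigma\Bigl(\alpha p_1+\frac{\beta+\gamma}{2}\,p_1^2+\frac{\beta-\gamma}{2}\,p_2\Bigr).
\]
By the criterion of \cite[\S4.2]{Poly}, the traces of all powers then converge in moments to independent Gaussians, as they do for the classical groups in \cite{DiaconisShahshahani}.
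\end{example}

\begin{thebibliography}{99}

\bibitem{BCS} T.~Banica, S.~Curran, and R.~Speicher, \emph{Stochastic aspects of easy quantum groups}, Probab. Theory Related Fields \textbf{149} (2011), 435--462.

\bibitem{Poly} M.~Bertucci, S.~Van Blarcom, B.~Glancy, S.~Howe, T.~Madden, B.~Miller, S.~Pal, G.~Papagrigoriou, N.~Raikman, and T.~Tran, \emph{Matrix group $\Lambda$-distributions}, arXiv:2608.16796 (2026).

\bibitem{DS} A.~Danelon and A.~Snowden, \emph{The fundamental theorems of invariant theory for linearly oligomorphic groups}, arXiv:2607.08485 (2026).

\bibitem{Derksen} H.~Derksen, \emph{Degree bounds for syzygies of invariants}, Adv. Math. \textbf{185} (2004), 207--214.

\bibitem{DiaconisShahshahani} P.~Diaconis and M.~Shahshahani, \emph{On the eigenvalues of random matrices}, J. Appl. Probab. \textbf{31A} (1994), 49--62.

\bibitem{EN} J.~A.~Eagon and D.~G.~Northcott, \emph{Ideals defined by matrices and a certain complex associated with them}, Proc. Roy. Soc. London Ser. A \textbf{269} (1962), 188--204.

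\bibitem{ESS} D.~Erman, S.~V.~Sam, and A.~Snowden, \emph{Big polynomial rings and Stillman's conjecture}, Invent. Math. \textbf{218} (2019), 413--439.

\bibitem{GH} F.~Gossow and A.~Huchala, \emph{Bounded core partitions and Borel--Weil--Bott}, arXiv:2510.17239 (2025).

\bibitem{Gowers} W.~T.~Gowers, \emph{Quasirandom groups}, Combin. Probab. Comput. \textbf{17} (2008), 363--387.

\bibitem{Howe} S.~Howe, \emph{Random matrix statistics and zeroes of $L$-functions via probability in $\lambda$-rings}, arXiv:2412.19295 (2024).

\bibitem{Macdonald} I.~G.~Macdonald, \emph{Symmetric functions and Hall polynomials}, 2nd ed., Oxford University Press, 1995.

\bibitem{Snow} D.~M.~Snow, \emph{Cohomology of twisted holomorphic forms on Grassmann manifolds and quadric hypersurfaces}, Math. Ann. \textbf{276} (1986), 159--176.

\bibitem{Weyl} H.~Weyl, \emph{The classical groups}, Princeton University Press, 1939.

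\end{thebibliography}

\end{document}
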